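# Classifying the additive constructions of a subgradient from directional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** For piecewise differentiable functions of any number $n\ge2$ of variables, this article determines every way to construct a Clarke subgradient from directional derivatives that obeys the sum rule. Each such construction is an average of formulas of two kinds: Nesterov's lexicographic derivative, and the compass difference of Khan and Yuan applied after $n-2$ lexicographic steps. None of these formulas is redundant, and no continuity or symmetry is assumed. It follows that a finite linear formula for a subgradient needs $n-1$ nested directional differentiations. As a dual result, in dimension at least three, every continuous additive way to select a point from each compact convex set takes the expected maximizer of a random linear function. Examples show that this fails in the plane. The least amplification of evaluation errors by a linear formula, in the maximum norm, is found to be exactly $(n+1)/2$ for $n\ge3$.

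## 1 Introduction

Methods for nonsmooth optimization usually request one element of Clarke's generalized gradient [2] at each iterate. These elements are awkward to compute, because a sum of Clarke subgradients need not be a subgradient of the sum, as $|x|-|x|=0$ shows. Directional derivatives do add exactly, and they are available for many composite functions [14] and differential equation solutions [9]. It is therefore natural to seek constructions that turn directional derivatives into a subgradient while preserving the sum rule.

Several such constructions are known. Nesterov's lexicographic derivative [8] uses $n$ nested directional differentiations and underlies a nonsmooth form of automatic differentiation [6]. One may also average gradients of the directional derivative, as in the Steiner point of a convex set. Khan and Yuan [7] found a construction of a different kind for two variables. Their *compass difference* combines four ordinary directional derivatives and is always a Clarke subgradient. They showed that this formula fails for three variables, and left open what a nontrivial extension would look like.

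This article settles that question for all constructions that obey the sum rule on piecewise differentiable functions. These constructions form a compact convex set. Its extreme points are shown to be exactly the lexicographic derivatives and the compass differences taken after $n-2$ lexicographic steps (Theorem 3.8). So the compass difference is the only additive mechanism beyond Nesterov's, and in every dimension it can act only on the last two variables. Even for $n=2$, this gives a converse to the theorem of [7].

The closest earlier classifications concern *selectors*, which choose a point from each compact convex set. Živaljević [16] characterized the additive selectors that always return extreme points, in terms of lexicographic orders. Schneider characterized the Steiner point by additivity, continuity and equivariance under rigid motions; see [13]. The present results assume neither extreme values nor equivariance. Weighted Steiner points were studied by Przesławski and Yost [12] and by Dentcheva [4], and Theorem 3.9 shows that every continuous additive selector is such a weighted average when $n\ge3$. Przesławski [11] studied the Lipschitz additive selectors, and no priority is claimed for the representation in that special case (Proposition 4.4(a)). Adaptive procedures, such as Audet and Hare's reconstruction of polyhedral subdifferentials [1], are not required to be additive and are not considered here.

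Section 2 collects background material. Section 3 proves the classification, first for two variables and then in general, and obtains the result for convex sets. Section 4 gives counterexamples and applications.

## 2 Mathematical background

The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th coordinate vector, and $\mathbb S$ is the unit sphere of $\mathbb R^n$, with surface measure $du$. Homogeneity always means positive homogeneity, of degree one unless stated otherwise.

### 2.1 Directional derivatives and subgradients

Let $\mathcal L$ be the space of homogeneous Lipschitz functions $h:\mathbb R^n\to\mathbb R$, normed by the least Lipschitz constant $\operatorname{Lip}(h)$. Let $\mathcal P\subset\mathcal L$ consist of the piecewise linear functions with finitely many pieces. Let $\mathcal C\subset\mathcal L$ consist of the functions that are $C^\infty$ away from $0$.

Write $D_ph:=\langle\nabla h,p\rangle$, which exists almost everywhere, and write $\partial$ for Clarke's generalized gradient. Since $\nabla h$ is constant along rays, the gradient formula [2, Theorem 2.5.1] gives

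$$
s\in\partial h(0)\iff \langle s,p\rangle\le \operatorname{ess\,sup}D_ph\quad\text{for all }p\in\mathbb S. \tag{2.1}
$$

The convex members of $\mathcal L$ are the support functions $\sigma_K(u):=\max_{x\in K}\langle x,u\rangle$ of nonempty compact convex sets, and $\partial\sigma_K(0)=K$.

If $f$ is locally Lipschitz and directionally differentiable, then $h:=f'(x;\cdot)$ belongs to $\mathcal L$ and $\partial h(0)\subset\partial f(x)$; see [7, Section 3.2]. If $f$ is piecewise differentiable in the sense of [14], then $h\in\mathcal P$. Conversely, every $h\in\mathcal P$ is its own directional derivative at $0$.

Given $h\in\mathcal P$ and vectors $m_1,m_2,\ldots$, follow [8] in setting

$$
h^{(0)}:=h,\qquad h^{(k)}:=[h^{(k-1)}]'(m_k;\cdot).
$$

The number $h^{(k-1)}(m_k)$ is an *iterated directional derivative of order $k$*. Order one corresponds to an ordinary directional derivative $f'(x;m_1)$. Homogeneity implies

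$$
h^{(k)}(y+tm_j)=h^{(k)}(y)+t\,h^{(j-1)}(m_j)\qquad(1\le j\le k,\ t\in\mathbb R). \tag{2.2}
$$

### 2.2 Approximation of homogeneous functions

Choose smooth probability densities $\eta_k$ on the rotation group $SO(n)$, supported where $\|R-I\|\le1/k$. For $h\in\mathcal L$, define

$$
A_kh(u):=\int h(Ru)\,\eta_k(R)\,dR .
$$

On $\mathbb S$, this operator has a smooth kernel, whose value at $(u,v)$ is proportional to the mean of $\eta_k$ over $\{R:Ru=v\}$. The same holds with any smooth function in place of $\eta_k$. Thus $A_kh\in\mathcal C$. The operator $A_k$ preserves convexity, and $A_kh\to h$ uniformly on $\mathbb S$. Differentiation under the integral gives, for $u,p\in\mathbb S$,

$$
\Big|D_pA_kh(u)-\int (D_ph)(Ru)\,\eta_k(R)\,dR\Big|\le\frac{\operatorname{Lip}(h)}{k}. \tag{2.3}
$$

A *weight* will mean a smooth function on $\mathbb R^n\setminus\{0\}$ that is homogeneous of degree zero.

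**Lemma 2.1.** *Consider $h\in\mathcal P$ and a weight $\phi$. There are $g_k\in\mathcal P$ with $\operatorname{Lip}(g_k-\phi h)\to0$ and with the following property: if $\phi$ is constant near some $m\in\mathbb S$, then $g_k=\phi h$ near $m$ for all large $k$. In particular, the closure $\overline{\mathcal P}$ of $\mathcal P$ in $\mathcal L$ contains $\mathcal C$.*

*Proof.* Take a complete simplicial fan on whose cones $h$ is linear, and choose a generator of each ray. The generators of a maximal cone span an $(n-1)$-simplex whose affine hull misses $0$. Order all the generators, and apply the edgewise subdivision of order $k$ to each simplex [5]. These subdivisions agree on common faces. Up to translation and scaling by $1/k$, the small simplices come from a finite list independent of $k$.

Let $g_k$ be linear on the cone over each small simplex and equal to $\phi h$ at its vertices $v_1,\ldots,v_n$. On the original cone, $\phi h$ agrees with some $G\in\mathcal C$. If $a$ is the gradient of $g_k$ on the small cone, then Euler's identity and Taylor's theorem give

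$$
\langle a-\nabla G(v_1),v_1\rangle=0,\qquad \langle a-\nabla G(v_1),k(v_i-v_1)\rangle=O(1/k).
$$

The matrices with columns $v_1,k(v_2-v_1),\ldots,k(v_n-v_1)$ have uniformly bounded inverses. Hence $\operatorname{Lip}(g_k-\phi h)=O(1/k)$. The interpolation is exact on every small cone where $\phi$ is constant.

Finally, any $g\in\mathcal C$ equals $\sum_i\phi_i(u)u_i$ for the weights $\phi_i(u)=g(u)u_i/\|u\|^2$. ∎

## 3 Classifying the constructions of a subgradient

### 3.1 Rules and elementary formulas

**Definition 3.1.** A *rule* is a mapping $S:\mathcal P\to\mathbb R^n$ for which

$$
S(g+h)=S(g)+S(h)\quad\text{and}\quad S(h)\in\partial h(0)\qquad\text{for all }g,h\in\mathcal P.
$$

The set of rules is denoted by $\mathcal R_n$. A rule is *local at* a finite set $E\subset\mathbb S$ if $S(h)=0$ whenever $h$ vanishes near $E$.

By Section 2.1, the rules are exactly the additive ways to obtain a Clarke subgradient of each piecewise differentiable function from its directional derivatives at a given point.

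Since $\|S(h)\|\le\operatorname{Lip}(h)$, every rule is linear. It extends continuously to $\overline{\mathcal P}$, where $S(h)\in\partial h(0)$ still holds by (2.1). The set $\mathcal R_n$ is convex, and it is compact under pointwise convergence by Tychonoff's theorem.

**Definition 3.2.** Consider a nonsingular matrix $M=[m_1\ \cdots\ m_n]$ and $h\in\mathcal P$. The *lexicographic derivative* $L_M(h)$ is the solution $s$ of

$$
\langle s,m_k\rangle=h^{(k-1)}(m_k),\qquad k=1,\ldots,n.
$$

For $n\ge2$, the *lexicographic compass difference* $C_M(h)$ is obtained by replacing the last two equations with

$$
\langle s,m_k\rangle=\tfrac12\big(h^{(n-2)}(m_k)-h^{(n-2)}(-m_k)\big),\qquad k=n-1,n.
$$

The mappings $L_M$ and $C_M$ are the *elementary formulas*.

For $n=2$, $C_M$ is the compass difference in the basis $M$. Khan and Yuan proved that it satisfies $C_M(h)\in\partial h(0)$ for every $h\in\mathcal L$ [7, Section 3.2].

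To pass between dimensions, fix $m\in\mathbb S$ and let $\pi$ be the orthogonal projection onto $m^\perp$. Let $h_m$ be the restriction of $h'(m;\cdot)$ to $m^\perp$. The *lift* of a rule $T$ on $m^\perp$ is the mapping

$$
h\mapsto h(m)\,m+T(h_m).
$$

**Lemma 3.3.** *Lifting is an affine bijection from the rules on $m^\perp$ onto the rules that are local at $\{m\}$. Its inverse is given by $T(g)=S(g\circ\pi)$. Every elementary formula is a rule. For $n\ge3$, the elementary formulas are exactly the lifts of the elementary formulas on hyperplanes.*

*Proof.* For $y$ near $m$,

$$
h(y)=h(m)\langle m,y\rangle+h_m(\pi y).
$$

Hence $h(m)m+\partial h_m(0)\subset\partial h(0)$, so each lift is a rule, and it is clearly local at $\{m\}$. Conversely, if $S$ is local at $\{m\}$, then $T(g):=S(g\circ\pi)$ is a rule on $m^\perp$, and the displayed identity shows that its lift is $S$. Lifting is injective because $(g\circ\pi)_m=g$.

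By (2.2), normalizing $m_1$ and projecting the other columns of $M$ onto $m_1^\perp$ does not change $L_M$. It does not change $C_M$ either when $n\ge3$. After this adjustment, each formula is the lift of the corresponding formula on $m_1^\perp$. The remaining claims follow by induction, starting from one-sided derivatives on a line and compass differences in a plane. ∎

### 3.2 Functions of two variables

The planar case is reduced to a statement about triangulated polygons. Fix a set $U$ of $N\ge3$ lines through $0$. After a rotation, these lines are spanned by vectors $u_i=(1,x_i)$ with $x_1<\cdots<x_N$. Set $u_{i+N}:=-u_i$, with indices taken modulo $2N$.

Let $\mathcal P_U$ consist of the functions in $\mathcal P$ that are linear on each sector $V_j:=\operatorname{cone}\{u_j,u_{j+1}\}$. Let $G_j(h)$ be the gradient of $h$ on $V_j$, and let $C_{ik}$ be the compass difference in the basis $u_i,u_k$. Write $\bar h(y):=\frac12(h(y)-h(-y))$ for the odd part of $h$.

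Identify the lines in $U$ with the vertices $(x_i,x_i^2)$ of a convex polygon $\Pi$. Each side of $\Pi$ corresponds to a pair of opposite sectors $V_j,V_{j+N}$. On $\mathcal P_U$, the compass difference belonging to that side equals $\frac12(G_j+G_{j+N})$.

The next proof adapts Maxwell's classical correspondence between polyhedral liftings and planar stresses [3].

**Lemma 3.4.** *On $\mathcal P_U$, each $S\in\mathcal R_2$ is a convex combination of the sector gradients $G_j$ and the compass differences belonging to the diagonals of one triangulation of $\Pi$.*

*Proof.* **The even part.** The functions $r_i(y):=|y_2-x_iy_1|$, for $1\le i\le N$, form a basis of the even functions in $\mathcal P_U$. Since $S(r_i)\in\partial r_i(0)$, the vector $S(r_i)$ is a multiple of $(-x_i,1)$. For $1\le j\le N$, we have $G_j(r_i)=\epsilon_{ij}(-x_i,1)$, where $\epsilon_{ij}=1$ if $i\le j$ and $\epsilon_{ij}=-1$ otherwise.

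The matrix $(\epsilon_{ij})$ is nonsingular, so $S$ is a linear combination of $G_1,\ldots,G_N$ on even functions. Moreover, $G_j(h-\bar h)=\frac12(G_j(h)-G_{j+N}(h))$. Thus $h\mapsto S(h-\bar h)$ is a linear combination of sector gradients.

**The odd part.** There are affine functions $\ell_i$ of one variable for which

$$
\langle S(\bar h),(1,x)\rangle=\sum_{i=1}^N\bar h(u_i)\,\ell_i(x).
$$

Since $S$ returns the gradient of each linear function, $\sum_i\ell_i(x)=1$ and $\sum_ix_i\ell_i(x)=x$. Define polynomials of degree at most two by

$$
Q_j(x):=\sum_{i\le j}(x-x_i)\ell_i(x),\qquad 0\le j\le N.
$$

Then $Q_0=Q_N=0$, and we may set $q_j:=Q_j(x_j)=Q_{j-1}(x_j)$.

Project the lower convex hull of the points $(x_i,x_i^2,q_i)$ onto $\Pi$, and triangulate any faces that are not triangles. Each triangle then carries a polynomial $Q$ of degree at most two with $Q(x_i)\le q_i$ for all $i$, and with equality at its own vertices. Also assign $Q_j$ to the exterior of the side $(j,j+1)$, and $0$ to the exterior of the side $(1,N)$.

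For an edge $(i,k)$ of the triangulation with $i<k$, let $Q^-_{ik}$ and $Q^+_{ik}$ be the polynomials assigned just below and just above it. Both take the values $q_i,q_k$ at $x_i,x_k$. Hence, for some number $\kappa_{ik}=\kappa_{ki}$,

$$
Q^-_{ik}(x)-Q^+_{ik}(x)=\kappa_{ik}\frac{(x-x_i)(x_k-x)}{x_k-x_i}.
$$

If $(i,k)$ is a diagonal, then the triangle below it has a vertex $j$ with $i<j<k$. There $Q^-_{ik}(x_j)=q_j\ge Q^+_{ik}(x_j)$, so $\kappa_{ik}\ge0$.

The differences across the edges at vertex $i$ telescope to $Q_i-Q_{i-1}$. Dividing by $x-x_i$ yields

$$
\ell_i(x)=\sum_{k\text{ adjacent to }i}\kappa_{ik}\frac{x_k-x}{x_k-x_i}.
$$

On the other hand, $x\mapsto\langle C_{ik}(h),(1,x)\rangle$ is the affine function with values $\bar h(u_i),\bar h(u_k)$ at $x_i,x_k$. Therefore $S(\bar h)=\sum_{\text{edges}}\kappa_{ik}C_{ik}(h)$. Adding the even part, and rewriting the sides as sector gradients, gives

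$$
S=\sum_{j=1}^{2N}\nu_jG_j+\sum_{\text{diagonals}}\kappa_{ik}C_{ik}\quad\text{on }\mathcal P_U. \tag{3.1}
$$

Evaluation on a linear function shows that the coefficients sum to $1$.

**The sign of $\nu_j$.** Consider the side of $\Pi$ corresponding to $V_j$. Let $p$ span the line in $U$ given by the third vertex of the triangle containing this side. Choose linear coordinates $y=\xi z+tp$ in which $V_j=\{\xi\ge0,\ \alpha\xi\le t\le\beta\xi\}$, and define

$$
h(y):=\begin{cases}\min\{\max\{t-\alpha\xi,0\},\,(\beta-\alpha)\xi\},&\xi\ge0,\\ 0,&\xi\le0.\end{cases}
$$

Then $h\in\mathcal P_U$, and $D_ph$ is the indicator function of $V_j$ almost everywhere.

The lines in $U$ other than $\mathbb Rp$ form two groups, meeting $\{\xi=1\}$ at $t\le\alpha$ and at $t\ge\beta$, respectively. On the first group, $\bar h=0$. On the second, $\bar h=\frac12(\beta-\alpha)\xi$. Both identities hold on $\mathbb Rp$.

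No diagonal in (3.1) joins the two groups, since it would cross the chosen triangle. So each $C_{ik}(h)$ in (3.1) is the gradient of one of these two linear functions, and $\langle C_{ik}(h),p\rangle=0$. Hence $\nu_j=\langle S(h),p\rangle$, which is nonnegative by (2.1). ∎

One consequence of (3.1) will be used repeatedly. Say that $G_j$ *uses* $u_j$ and $u_{j+1}$, and that $C_{ik}$ uses $\pm u_i$ and $\pm u_k$. Let $\chi_i\in\mathcal P_U$ equal $1$ at $u_i$ and $0$ at the other $2N-1$ vectors. A term $T$ in (3.1) satisfies $\langle T(\chi_i),u_i\rangle>0$ if it uses $u_i$, and $T(\chi_i)=0$ otherwise. Thus $\langle S(\chi_i),u_i\rangle\ge0$ for every rule $S$, and the following holds.

> **(∗)** If the midpoint of two rules annihilates $\chi_i$, then so do both rules, and no term with a positive coefficient in their representations (3.1) uses $u_i$.

**Proposition 3.5.** *The extreme points of $\mathcal R_2$ are exactly the elementary formulas.*

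*Proof.* Every finite subset of $\mathcal P$ lies in some $\mathcal P_U$, and each $G_j$ is the restriction of a lexicographic derivative. By Lemma 3.4, $\mathcal R_2$ is the closed convex hull of the elementary formulas. Milman's converse to the Krein–Milman theorem [10] then shows that each extreme rule $S$ is the limit of a net of elementary formulas. Passing to a subnet, assume that these formulas are of one kind and that their normalized columns converge.

If they are lexicographic derivatives, then $S$ is local at the limit of their first columns. Hence $S$ is the lift of a rule on a line. Such a rule is determined by its value at $|\cdot|$, which lies in $[-1,1]$, so it is a convex combination of the two one-sided derivatives. Being extreme, $S$ is a lexicographic derivative.

If they are compass differences with independent limiting columns, then $S$ is a compass difference.

Otherwise, after rescaling and possibly negating or exchanging columns, the columns are $u+\alpha w$ and $u+\beta w$. Here $u,w$ are fixed and orthonormal, $\alpha<\beta$, and $\alpha,\beta\to0$. Along a further subnet, the fraction of $[\alpha,\beta]$ lying in $[0,\infty)$ tends to some $\lambda$. Near $0$, the function $t\mapsto\bar h(u+tw)$ is affine on each side of $0$, and so

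$$
S(h)=\lambda L_{[u\ \ w]}(\bar h)+(1-\lambda)L_{[u\ \ -w]}(\bar h).
$$

Since $L_M(\bar h)=\frac12(L_M(h)+L_{-M}(h))$, extremality again makes $S$ a lexicographic derivative.

Conversely, suppose that an elementary formula $T$ is the midpoint of rules $S$ and $S'$, and fix $h\in\mathcal P$. Choose $U$ so that $h\in\mathcal P_U$ and so that $T$ restricts to a sector gradient or to the compass difference of a diagonal. By (∗), every term in the representation of $S$ uses only vectors used by $T$. The only such term is $T$ itself. Hence $S(h)=T(h)$, and $T$ is extreme. ∎

### 3.3 Functions of three or more variables

The next lemma is where the dimension matters. It relies on the classical fact that a decaying planar vector field with vanishing line integrals has no curl; see [15]. This fact is applied on affine planes that miss the origin, and such planes exist only when $n\ge3$.

**Lemma 3.6.** *Let $n\ge3$. Suppose that $S:\mathcal C\to\mathbb R^n$ is additive, and that $S(h)\in\partial h(0)$ for each convex $h\in\mathcal C$. Then there is a unique probability measure $\mu$ on $\mathbb S$ for which*

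$$
S(h)=\int_{\mathbb S}\nabla h\,d\mu\qquad\text{for all }h\in\mathcal C. \tag{3.2}
$$

*For each weight $\phi$, this measure satisfies*

$$
\int\phi\,d\mu=\frac1n\sum_{i=1}^n\big\langle S(\phi\,\langle e_i,\cdot\rangle),e_i\big\rangle. \tag{3.3}
$$

*Proof.* **Step 1: vanishing line integrals.** Suppose first that $S(h)=\int_{\mathbb S}h\,w\,du$ for a smooth vector field $w$. Use this formula to define $S$ on all of $\mathcal L$. Approximating $\sigma_K$ by $A_k\sigma_K$ shows that $S(\sigma_K)\in K$ for every nonempty compact convex $K$. Extend $w$ to be homogeneous of degree $-n-1$.

Fix $p\in\mathbb S$ and $K\subset p^\perp$. The substitution $u=(y+tp)/\sqrt{1+t^2}$ has $du=(1+t^2)^{-n/2}\,dt\,dy$, and gives

$$
0=\langle S(\sigma_K),p\rangle=\int_{\mathbb S\cap p^\perp}\sigma_K(y)\int_{\mathbb R}\langle w(y+tp),p\rangle\,dt\,dy.
$$

Differences of support functions are dense in the continuous functions on $\mathbb S\cap p^\perp$, so the inner integral vanishes. By homogeneity, the line integral of $w$ vanishes along every line that misses $0$.

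**Step 2: a potential for $w$.** Consider an affine plane that misses $0$, with orthonormal directions $p,p'$. On this plane, set

$$
\omega:=\langle D_pw,p'\rangle-\langle D_{p'}w,p\rangle.
$$

This function is continuous and integrable, and it is unchanged when the pair $p,p'$ is rotated within the plane.

Integrate $\omega$ along a line in the plane with direction $p$. The first term contributes $0$ because $w$ decays. The second contributes the transverse derivative of a vanishing line integral, which is also $0$. Thus $\omega$ has zero integral along every line in the plane. By Fubini's theorem its Fourier transform vanishes, so $\omega=0$.

As $n\ge3$, the points outside $\operatorname{span}\{p,p'\}$ are dense. The Jacobian of $w$ is therefore symmetric everywhere. Set $\rho(u):=\langle w(u),u\rangle/n$. Euler's identity gives

$$
\nabla\rho=\frac{w-(n+1)w}{n}=-w.
$$

For $h\in\mathcal L$, the product $h\rho$ is homogeneous of degree $1-n$. The divergence theorem on a spherical shell, whose two boundary terms cancel, gives $\int_{\mathbb S}\nabla(h\rho)\,du=0$. Hence

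$$
S(h)=\int_{\mathbb S}\rho\,\nabla h\,du\qquad\text{for all }h\in\mathcal L. \tag{3.4}
$$

**Step 3: positivity.** Taking $h$ linear shows that $\int_{\mathbb S}\rho\,du=1$. Now let $K$ be an $n$-simplex. By (3.4), the barycentric coordinates of $S(\sigma_K)\in K$ are the integrals of $\rho$ over the parts of $\mathbb S$ in the normal cones at the vertices. These integrals are therefore nonnegative. Every full-dimensional simplicial cone is such a normal cone for some $K$. Shrinking the cone gives $\rho\ge0$.

**Step 4: general $S$.** Identify $\mathcal C$ with $C^\infty(\mathbb S)$. The function $h+\|\cdot\|$ is convex whenever $h$ is small in $C^2(\mathbb S)$. So $S$ is bounded on a $C^2$ ball, and is therefore linear and $C^2$-continuous. Define

$$
S_k(h):=\int R\,S(h\circ R)\,\eta_k(R)\,dR.
$$

Since $\partial(h\circ R)(0)=R^{\mathsf T}\partial h(0)$, each $S_k$ satisfies the hypotheses of the lemma. Also, $S_k(h)\to S(h)$ for each $h\in\mathcal C$.

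Let $\gamma_{ij}(u,v)$ be the smooth kernel associated with $R_{ij}\eta_k(R)$ in Section 2.2. Then $S_k(h)=\int_{\mathbb S}h\,w_k\,dv$, where the $i$th component of $w_k(v)$ is $\sum_j\langle S(\gamma_{ij}(\cdot,v)),e_j\rangle$. This is smooth in $v$. Steps 1–3 therefore provide probability densities $\rho_k$ representing $S_k$, and any weak limit point $\mu$ of these densities satisfies (3.2).

Finally, the divergence of $u\mapsto\phi(u)u$ is $n\phi$. This proves (3.3), and hence uniqueness. ∎

By Lemma 2.1, every $S\in\mathcal R_n$ with $n\ge3$ has such a measure, denoted by $\mu_S$. This measure need not determine $S$ on nonsmooth functions. It does allow $S$ to be split into pieces.

**Lemma 3.7.** *Consider $n\ge3$, a rule $S\in\mathcal R_n$, and a weight $\phi\ge0$. Set $\tau:=\int\phi\,d\mu_S$ and*

$$
S_\phi(h):=S(\phi h)-\int h\,\nabla\phi\,d\mu_S\qquad(h\in\mathcal P).
$$

*If $\tau=0$, then $S_\phi=0$. Otherwise, $S_\phi/\tau$ is a rule.*

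*Proof.* By (3.2), $S_\phi(\langle a,\cdot\rangle)=\tau a$ for all $a$. It suffices to prove, for $p\in\mathbb S$ and $h\in\mathcal P$, that

$$
D_ph\ge0\ \text{a.e.}\quad\Longrightarrow\quad\langle S_\phi(h),p\rangle\ge0. \tag{3.5}
$$

Indeed, for arbitrary $h\in\mathcal P$, let $c:=\operatorname{ess\,sup}D_ph$. Applying (3.5) to $c\langle p,\cdot\rangle-h$ gives $\langle S_\phi(h),p\rangle\le\tau c$. Both conclusions follow from this inequality and (2.1).

Suppose then that $D_ph\ge0$. The function $\psi:=hD_p\phi$ is continuous away from $0$ and homogeneous of degree zero, and it vanishes at $\pm p$. Given $\varepsilon>0$, choose a weight $\zeta$ that vanishes near $\pm p$ and satisfies $|\zeta-\psi|\le\varepsilon$. For $y\perp p$, define

$$
g(y+tp):=\int_0^t\zeta(y+sp)\,ds.
$$

The integrand vanishes unless $|s|\le c_1\|y\|$, and its gradient is bounded by $c_2/\|y\|$, for some constants $c_1,c_2$. Thus $g$ is continuous, and has bounded gradient off the line $\mathbb Rp$. So $g\in\mathcal L$, with $D_pg=\zeta$.

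By (2.3), some $\tilde g:=A_kg\in\mathcal C$ satisfies $|D_p\tilde g-\psi|\le2\varepsilon$. Then

$$
D_p(\phi h-\tilde g)=\phi D_ph+\psi-D_p\tilde g\ge-2\varepsilon.
$$

Since $\phi h-\tilde g\in\overline{\mathcal P}$, (2.1) and (3.2) yield

$$
\langle S(\phi h),p\rangle\ge\int D_p\tilde g\,d\mu_S-2\varepsilon\ge\int\psi\,d\mu_S-4\varepsilon.
$$

Letting $\varepsilon\to0$ proves (3.5). ∎

The main result can now be proved.

**Theorem 3.8.** *For each $n\ge2$, the extreme points of $\mathcal R_n$ are exactly the lexicographic derivatives $L_M$ and the lexicographic compass differences $C_M$.*

*Moreover, a mapping $S:\mathcal P\to\mathbb R^n$ is a rule if and only if, for every finite family $h_1,\ldots,h_r\in\mathcal P$, a single convex combination of at most $nr+1$ elementary formulas agrees with $S$ at all of $h_1,\ldots,h_r$.*

*Proof.* The first claim is proved by induction on $n$, starting from Proposition 3.5. Let $n\ge3$.

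Whenever $h\in\mathcal P$ vanishes near $m\in\mathbb S$, choose a weight $0\le\phi\le1$ that equals $1$ near $m$ and is supported where $h$ vanishes. Every rule $S$ then satisfies

$$
S=S_\phi+S_{1-\phi},\qquad S_\phi(h)=0. \tag{3.6}
$$

Suppose that $S$ is extreme, and take $m$ in the support of $\mu_S$. For $h$ and $\phi$ as above, $\tau:=\int\phi\,d\mu_S$ is positive. If $\tau=1$, then Lemma 3.7 gives $S=S_\phi$. If $\tau<1$, then (3.6) expresses $S$ as a convex combination of the rules $S_\phi/\tau$ and $S_{1-\phi}/(1-\tau)$, so $S=S_\phi/\tau$. In both cases, $S(h)=0$. Thus every extreme rule is local at a single point.

Next, a rule $S$ is local at $\{m\}$ exactly when $\mu_S$ is the point mass $\delta_m$. If $\mu_S=\delta_m$, then $S_{1-\phi}=0$ in (3.6), which gives locality. Conversely, locality, Lemma 2.1 and (3.3) show that $\mu_S$ annihilates every weight vanishing near $m$.

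The mapping $S\mapsto\mu_S$ is affine, and $\delta_m$ is an extreme probability measure. Hence the rules local at $\{m\}$ form a face of $\mathcal R_n$. By Lemma 3.3, the extreme rules are therefore exactly the lifts of extreme rules on hyperplanes. The same lemma and the inductive hypothesis identify these as the elementary formulas.

For the second claim, consider the compact convex image of $\mathcal R_n$ under

$$
S\mapsto(S(h_1),\ldots,S(h_r))\in\mathbb R^{nr}.
$$

The preimage of an extreme point of this image is a nonempty compact face, so it contains an extreme rule. The theorems of Minkowski and Carathéodory now give the required convex combination. The converse holds because each condition in Definition 3.1 involves at most three functions. ∎

### 3.4 Compact convex sets in $\mathbb R^n$

An *additive selector* assigns a point $s(K)\in K$ to each nonempty compact convex set, with $s(K+K')=s(K)+s(K')$. Continuity refers to the Hausdorff distance. In the plane, the midpoint of the interval hull is a continuous additive selector [7]. In higher dimensions, Lemma 3.6 describes all such selectors.

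**Theorem 3.9.** *Let $n\ge3$. A mapping $s$ is a continuous additive selector if and only if there is a probability measure $\mu$ on $\mathbb S$ with the following property. For every nonempty compact convex $K$, the function $\langle\cdot,u\rangle$ has a unique maximizer $x_K(u)$ on $K$ for $\mu$-almost every $u$, and*

$$
s(K)=\int x_K(u)\,d\mu(u).
$$

*Proof.* The formula defines an additive selector. If $K_k\to K$, then $x_{K_k}(u)\to x_K(u)$ wherever all these maximizers are unique. Continuity follows by dominated convergence.

Conversely, let $s$ be a continuous additive selector. The mapping $S(\sigma_K-\sigma_{K'}):=s(K)-s(K')$ is well defined and additive, and its domain includes $\mathcal C$. Let $\mu$ be the measure given by Lemma 3.6. Fix $K$ and $p\in\mathbb S$, let $c:=\max_{x\in K}\|x\|$, and for $t>0$ define the convex homogeneous function

$$
g_t(v):=\max_{x\in K}\big[\langle x,v\rangle+t(\langle x,p\rangle+c)\|v\|\big].
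$$

If $g_t$ is differentiable at $v\in\mathbb S$, then $\nabla g_t(v)=x+O(t)$, where $x$ maximizes $\langle\cdot,v+tp\rangle$ on $K$.

Fix $u\in\mathbb S$, and let $F$ be the set of maximizers of $\langle\cdot,u\rangle$ on $K$. If $\|v-u\|\le t^2$ and $x_0\in F$, then

$$
0\le\langle x_0-x,u\rangle\le t\langle x-x_0,p\rangle+O(t^2).
$$

As $t\downarrow0$, the point $x$ therefore approaches $F$, and $\langle x,p\rangle$ tends to $\max_{x_0\in F}\langle x_0,p\rangle=\sigma_K'(u;p)$, uniformly over these $v$.

Take $t=k^{-1/2}$. The convex functions $A_kg_t\in\mathcal C$ have bounded Lipschitz constants and converge to $\sigma_K$ uniformly on $\mathbb S$. By (2.3), $D_pA_kg_t(u)\to\sigma_K'(u;p)$ for every $u\in\mathbb S$. Continuity of $s$, (3.2) and dominated convergence give

$$
\langle s(K),p\rangle=\int\sigma_K'(u;p)\,d\mu(u).
$$

Add the identities for $p$ and $-p$. The resulting integrand is the width of $F$ in the direction $p$, so this width vanishes $\mu$-almost everywhere. Taking $p=e_1,\ldots,e_n$ proves both uniqueness of the maximizer and the formula for $s(K)$. ∎

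## 4 Examples

### 4.1 Counterexamples for related claims

The first example gives an explicit obstruction to writing the compass difference as an average of gradients. It also shows that Theorem 3.9 fails in the plane.

**Example 4.1.** Define $Z_1,\ldots,Z_n\in\mathcal P$ by

$$
Z_i(u):=\operatorname{sign}(u_i)\sum_{j=1}^n\min\{|u_i|,|u_j|\}.
$$

Away from finitely many hyperplanes, $D_{e_i}Z_i(u)$ counts the indices $j$ with $|u_j|\ge|u_i|$. Thus

$$
|Z_i(u)|\le\|u\|_1,\qquad\sum_{i=1}^nD_{e_i}Z_i=\frac{n(n+1)}2\quad\text{off these hyperplanes}. \tag{4.1}
$$

Now let $n=2$. Every lexicographic derivative $S$ satisfies $\sum_i\langle S(Z_i),e_i\rangle=3$, and so does every limit of their averages. The compass difference has $C_I(Z_i)=e_i$, which gives the sum $2$.

The midpoint of the interval hull of $K$ is $C_I(\sigma_K)$. Suppose that it had a representation as in Theorem 3.9. Taking $K$ to be a segment shows that $\mu$ would have no atoms. Each $Z_i$ is a difference of support functions, so integrating (4.1) against $\mu$ would give $2=3$.

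The next example shows why Theorem 3.8 is stated for piecewise differentiable functions. An additive construction on all of $\mathcal L$ need not follow the same formula there as it does on $\mathcal P$.

**Example 4.2.** Let $n=3$. For $h\in\mathcal L$, average $\nabla h$ over the ball with center $(1,t,t^2)$ and radius $t^3$. Let $S(h)$ be the limit of these averages along a fixed ultrafilter as $t\downarrow0$. Then $S$ is linear and $S(h)\in\partial h(0)$.

For small $t$, a nonzero linear function has the sign of its first nonzero coefficient throughout this ball. It follows that $S=L_I$ on $\mathcal P$. However, for

$$
h(u):=\big|u_3-2u_2^2/\|u\|\big|,
$$

the equations in Definition 3.2 give $L_I(h)=e_3$, whereas $S(h)=-e_3$.

### 4.2 Applications

#### 4.2.1 Formulas with finitely many evaluations

A *finite formula of order $k$* is a finite sum of iterated directional derivatives of orders at most $k$, with fixed directions and fixed vector coefficients. Thus $L_M$ has order $n$ and $C_M$ has order $n-1$. The next result shows that no further differentiation can be saved.

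**Proposition 4.3.** *Let $n\ge2$, and suppose that a rule $S$ is a finite formula of order $k$. Then $k\ge n-1$, and $S$ is a finite convex combination of elementary formulas on all of $\mathcal P$. If $n=2$ and $k=1$, then $S$ is a finite convex combination of compass differences.*

*Proof.* A zero direction either makes its term vanish or can be deleted. We may therefore assume that the first directions of all terms lie in a finite set $E=-E\subset\mathbb S$. Then $S$ is local at $E$.

Let $n=2$. Clearly $k\ge1$. If $h$ vanishes near $E$, choose $U$ to contain the lines through $E$ and to satisfy $h\in\mathcal P_U$. Then $h$ is a linear combination of functions $\chi_i$ that vanish near $E$. By (∗), the rules local at $E$ form a closed face of $\mathcal R_2$. This face is finite-dimensional, because a function in $\mathcal P$ is determined near each point of $E$ by two gradients. Minkowski's theorem and Proposition 3.5 give the finite convex combination.

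If also $k=1$, choose $U$ to contain an additional line between any two lines through $E$. By (∗), only compass differences along lines through $E$ occur in (3.1). Both sides of (3.1) then depend only on the values of $h$ on $E$. These values can be prescribed freely in $\mathcal P_U$, so the identity holds on all of $\mathcal P$.

Now let $n\ge3$. Lemma 2.1 and (3.3) give $\mu_S(E)=1$. For each $m\in E$, choose a weight $\phi_m\ge0$ equal to $1$ near $m$ and to $0$ near $E\setminus\{m\}$. Then $S_{\phi_m}(h)=S(\phi_mh)$. By Lemma 2.1, this is the sum of those terms of $S(h)$ whose first direction is $m$.

Lemmas 3.3 and 3.7 now express $S$ as a finite convex combination of lifts of the rules

$$
T_m(g):=S_{\phi_m}(g\circ\pi)/\mu_S(\{m\}),\qquad\text{where }\mu_S(\{m\})>0.
$$

We have $(g\circ\pi)(m)=0$ and $(g\circ\pi)'(m;\cdot)=g\circ\pi$. So, after projecting the coefficients and remaining directions onto $m^\perp$, each $T_m$ is a finite formula of order $k-1$. Both claims follow by induction. ∎

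#### 4.2.2 Inexact directional derivatives

Directional derivatives of differential equation solutions or optimal-value functions are typically computed with numerical error. For a linear mapping $S:\mathcal L\to\mathbb R^n$, define

$$
\Lambda(S):=\sup\{\|S(h)\|_\infty:\ |h(u)|\le\|u\|_1\text{ for all }u\}.
$$

Errors of at most $\varepsilon\|u\|_1$ in the directional derivatives then change each output component by at most $\varepsilon\Lambda(S)$. The planar compass difference has $\Lambda(C_I)=1$. In any dimension, consider the averaged compass difference $B$, with components

$$
B_i(h):=\tfrac12\,\mathbb E\big[h(y+e_i)-h(y-e_i)\big],
$$

where $y$ is uniformly distributed on $[-1,1]^n\cap e_i^\perp$. The vector $B(h)$ is the mean of $\nabla h$ over $[-1,1]^n$, so it lies in $\partial h(0)$. On support functions, $B$ is the Steiner point of [12] for the maximum norm. The next result, which needs no piecewise structure, shows that $B$ is optimal.

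**Proposition 4.4.** *Let $n\ge3$. Suppose that $S:\mathcal L\to\mathbb R^n$ is linear, that $\Lambda(S)<\infty$, and that $S(h)\in\partial h(0)$ for each convex $h\in\mathcal L$.*

*(a) There is a probability density $\rho$ on $\mathbb S$ with $S(h)=\int_{\mathbb S}\rho\,\nabla h\,du$ for all $h\in\mathcal L$. Hence $S(f'(x;\cdot))\in\partial f(x)$ for every locally Lipschitz, directionally differentiable $f$.*

*(b) $\Lambda(S)\ge(n+1)/2$, with equality for $S=B$.*

*Proof.* Use $S_k$, $w_k$ and $\rho_k$ from the proof of Lemma 3.6. Since $S$ is bounded for the uniform norm on $\mathbb S$, the mappings $S_k$ are uniformly bounded for that norm. Thus the fields $w_k=-\nabla\rho_k$ are bounded in $L^1(\mathbb S)$. By the Rellich–Kondrachov theorem, a subsequence of the densities $\rho_k$ converges in $L^1(\mathbb S)$ to a probability density $\rho$.

Since $\mathcal C$ is uniformly dense in $\mathcal L$, we have $\int_{\mathbb S}h\,w_k\,du\to S(h)$ for all $h\in\mathcal L$. Passing to the limit in (3.4) proves (a).

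Integrating (4.1) against $\rho$ gives

$$
\frac{n(n+1)}2=\sum_{i=1}^n\langle S(Z_i),e_i\rangle\le n\,\Lambda(S).
$$

Conversely, $\Lambda(B)\le1+\mathbb E\|y\|_1=(n+1)/2$. ∎

## 5 Conclusion

For piecewise differentiable functions, lexicographic derivatives and compass differences generate every additive construction of a Clarke subgradient from directional derivatives. A compass difference saves exactly one nested differentiation in every dimension, and no finite linear formula saves two. From three variables onward, continuous additive selectors and linear formulas with bounded error amplification are necessarily averages of gradients.

Two classification problems are not resolved here. One concerns discontinuous additive constructions on all directionally differentiable Lipschitz functions, where the curved limits of Example 4.2 appear. The other concerns selectors that are required to work only for convex sets and are either discontinuous or planar.
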